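# Bounding the Compressibility of Kernel Precision Matrices: The Factor $2^D$ Is Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process approximation with $M$ basis functions requires an $M\times M$ precision matrix. Viset et al. (2024) showed that for polynomial and Fourier bases in $D$ dimensions, at most $2^DM$ or $3^DM$ numbers determine this matrix exactly. We show that every complete analytic basis needs $(2^D-o(1))M$ numbers, as do piecewise analytic bases of growing order. The constant is optimal, and the best earlier bound was $(D+1-o(1))M$. We then prove an inverse theorem. If $(2^{q+1}-\varepsilon)M$ numbers suffice for an analytic basis, then every basis function is a combination of a bounded number of them, with coefficients that depend on only $q$ features of the input. The bound is polynomial in $1/\varepsilon$ and independent of $M$ and $D$, and the threshold is sharp. This extends the dimension statement of Freiman's $2^n$ theorem from sets of frequencies to arbitrary spaces of analytic functions.

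## 1 Introduction

Exact regression with a Gaussian process (GP) on $N$ observations costs $\mathcal O(N^3)$ operations. A common remedy is to expand the GP in $M$ basis functions (BFs), as in the Hilbert-space GP (HGP; Solin & Särkkä, 2020). The main data-dependent object is then a precision matrix with $M^2$ entries.

Viset et al. (2024) found Hankel–Toeplitz structure in this matrix. With $m_i$ BFs along axis $i$, they store $\prod_i(2m_i-1)$ numbers for polynomials and $\prod_i3m_i$ for sinusoids. Storage, communication and work per observation thus become linear in $M$, with a constant that is exponential in the input dimension $D$. They propose looking for other BFs with similar properties.

We ask how much any other basis could gain, without assuming Hankel structure, a tensor product form or a relation to a particular kernel. We obtain three results.

- The optimal storage per BF among bases of order $k$ is $2^D-\Theta_D(1/k)$ (Theorem 1 and Corollary 1).
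- A complete analytic basis needs asymptotically at least $2^D+d-D$ numbers per BF, where $d\ge D$ counts the algebraically independent ratios of BFs. This is sharp for every $d$ (Corollary 2).
- A basis that uses at most $2^{q+1}-\varepsilon$ numbers per BF is essentially $q$-dimensional (Theorem 2).

## 2 Background

Let $\kappa(x,x')\approx\phi(x)^\top\Lambda\phi(x')$, with $\phi=(\phi_1,\dots,\phi_M)^\top$ and $\Lambda$ positive definite. For noise variance $\sigma^2$, the BF weights have posterior covariance $\sigma^2(\Phi^\top\Phi+\sigma^2\Lambda^{-1})^{-1}$, where
$$\Phi^\top\Phi=\sum_{n=1}^N\phi(x_n)\phi(x_n)^\top$$
is the *precision matrix*. An exact description of the posterior therefore determines $\Phi^\top\Phi$.

We assume that the BFs are linearly independent and real analytic on an open set $\Omega\subset\mathbb R^D$. The connected components of $\Omega$ are called *cells*. Splines and finite elements are included by removing their break sets from $\Omega$.

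### 2.1 Exact Summaries

For spaces of functions $Y$ and $Y'$, let $YY'$ be the span of all products. Put
$$V=\operatorname{span}\{\phi_1,\dots,\phi_M\},\qquad r=\dim V^2,\qquad \rho=r/M.$$
The scheme of Viset et al. (2024) stores a vector $\gamma=\sum_ng(x_n)$ and recovers $\Phi^\top\Phi$ linearly from it. The shortest such vector has length $r$. Indeed, a basis of $V^2$ can serve as $g$, and the case $N=1$ shows that the span of the components of $g$ must contain $V^2$. Nonlinear summaries hardly help.

**Proposition 1.** *Let $\Omega$ be connected and $N\ge r$. If a continuous map $\Omega^N\to\mathbb R^L$ determines $\Phi^\top\Phi$, then $L\ge r-1$.*

*Proof.* Let $g$ list a basis of $V^2$, so that $\Phi^\top\Phi$ determines $\gamma$. The vectors $\partial_ig(x)$ span at least $r-1$ dimensions, because only constants have zero gradient. Place $x_1,\dots,x_{r-1}$ at points that provide independent vectors of this form, and vary each along the corresponding axis. Then $\gamma$, and hence the summary, is injective on a small $(r-1)$-dimensional cube. Invariance of domain gives the claim. ∎

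### 2.2 Order and Ratio Field

The *$k$-jet* of a function at a point is the list of its derivatives of order at most $k$. The basis has *order $k$* if each cell contains a point at which $V$ realizes every $k$-jet. Equivalently, these derivatives have nonsingular covariance under the approximate prior, as they do under a squared exponential prior.

On a cell where $V\ne0$, divide by a BF that is not identically zero. This does not change the dimensions of products. Choose a basis $u=(1,u_2,\dots,u_m)$ among the ratios. We call $F=\mathbb R(u)$ the *ratio field* and denote its transcendence degree by $d$.

The Zariski closure of the image of $u$ is an irreducible variety of dimension $d$. For $p$ in a dense open subset of the cell, $u(p)$ is a nonsingular point of it. Near such a point, $d$ of the $u_i$ form analytic coordinates $x_1,\dots,x_d$ on a ball $G\subset\mathbb R^d$, and all the $u_i$ are analytic on $G$. We call this the *algebraic model*. In it, $V$ contains $1,x_1,\dots,x_d$, and $F$ is a field of meromorphic functions on $G$. Being algebraic over $\mathbb R(x_1,\dots,x_d)$, the field $F$ is closed under differentiation.

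## 3 Methods

Both theorems rest on replacing functions by the lowest terms of their Taylor series at a generic point. This can only reduce the dimension of a product space. A counting argument then gives the lower bound. The inverse theorem requires the further step of recovering the structure of the functions from these lowest terms.

### 3.1 Initial Spaces

Fix analytic coordinates on a connected open subset of $\mathbb R^d$. Let $\mathbb K$ be the fraction field of the analytic functions on this set, with algebraic closure $\overline{\mathbb K}$. The Taylor map
$$f\mapsto\hat f=\sum_\alpha\frac{\partial^\alpha f}{\alpha!}\,t^\alpha\in\mathbb K[[t_1,\dots,t_d]]$$
is a ring homomorphism. For a finite-dimensional space $Y$ of analytic functions, let $\hat Y$ be the $\mathbb K$-span of its image. Then $\dim_{\mathbb K}\hat Y=\dim Y$: clearing denominators in a linear relation and evaluating at a general point gives a real relation among Taylor series.

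Given $\omega\in[1,\infty)^d$, assign $t^\alpha$ the weight $\omega\cdot\alpha$. The *initial form* of a nonzero series is the sum of its terms of least weight. Let $\operatorname{in}Y=\operatorname{in}_\omega Y$ be the $\overline{\mathbb K}$-span of the initial forms of elements of $\hat Y$.

For a space $W$ of series, let $h_W(k)$ be its dimension after truncation at degree $k$. We write $h_Y$ for $h_{\hat Y}$. This is the maximal rank of the $k$-jet map on $Y$, so it is unchanged by changing coordinates or shrinking the open set.

**Lemma 1.**

1. *$\dim\operatorname{in}Y=\dim Y$ and $\operatorname{in}Y\cdot\operatorname{in}Y'\subset\operatorname{in}(YY')$.*
2. *$\operatorname{in}Y$ is closed under every $\partial_{t_i}$.*
3. *If $\omega\in[1,s]^d$ for an integer $s$, then $h_{\operatorname{in}Y}(k)\le h_Y(k)\le h_{\operatorname{in}Y}(sk)$.*

*Proof.* (1) The initial forms of a basis adapted to the weight filtration are a basis of $\operatorname{in}Y$, and initial forms multiply.

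(2) Let $\delta_i$ differentiate the coefficients of a series along coordinate $i$. The operator $\partial_{t_i}-\delta_i$ sends $c\hat f$ to $-(\delta_ic)\hat f$, so it preserves $\hat Y$. Since $\delta_i$ does not lower weights, $\partial_{t_i}\operatorname{in}g$ is either zero or the initial form of $(\partial_{t_i}-\delta_i)g$.

(3) A truncated initial form is either zero or the initial form of the truncated series. This gives the first inequality. For the second, truncation at weight $sk$ has the same rank on $\hat Y$ and on $\operatorname{in}Y$. It keeps all monomials of degree at most $k$ and none of degree above $sk$. ∎

If the $\omega_i$ are rationally independent, then $\operatorname{in}Y$ is spanned by monomials. We call their set of exponents the *staircase* of $Y$. By part (2), it is a *down-set* in $\mathbb N^d=\{0,1,\dots\}^d$, meaning that it is closed under decreasing coordinates.

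### 3.2 Sums of Down-Sets and Products of Subspaces

The *width* $w_i$ of a down-set is the number of its points on axis $i$.

**Lemma 2.** *Let $\emptyset\ne B\subset A\subset\mathbb N^d$ be finite down-sets, and let $w_i$ be the widths of $A$. Let $S$ be a set of $j\ge1$ axes and $\beta=\sum_{i\in S}1/w_i$. Then*
$$|B|/|A+B|\le2^{-j}+\beta.\tag{1}$$
*If $A$ contains all unit vectors, then also*
$$|A+B|\ge(1+d/2)|B|,\tag{2}$$
$$|A|/|A+A|\le(2^j+d-j)^{-1}+\beta.\tag{3}$$

*Proof.* Let $B^\circ$ consist of the points of $B$ whose coordinates in $S$ are all positive. Adding the points of $A$ on axis $i$ to the points of $B$ with $b_i=0$ gives distinct sums. Hence
$$|B|\le|B^\circ|+\beta|A+B|.\tag{4}$$
The sums $b+(b-v)$ with $b\in B^\circ$ and $v\in\{0,1\}^S$ are distinct, since halving and rounding up recovers $b$. Thus $|A+B|\ge2^j|B^\circ|$, which proves (1).

A finite set of affine dimension $n$ is the vertex set of a triangulation, and each vertex lies on at least $n$ edges. The sums $2p$ over vertices and $p+p'$ over edges are all distinct, since their halves lie in the relative interiors of distinct faces.

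If $B$ contains exactly $n$ unit vectors, this gives $|B+B|\ge(1+n/2)|B|$. The other $d-n$ unit vectors give disjoint translates of $B$ outside its span. This proves (2).

For (3), take $B=A$, project onto the axes outside $S$, and triangulate the image. The $2^j|A^\circ|$ sums above lie over the points $2p$. Write $A_p$ for the fiber over $p$, and note that it contains a point outside $A^\circ$. Over each edge sum $p+p'$ there are at least $|A_p|+|A_{p'}|-1\ge|A_p^\circ|+|A_{p'}^\circ|$ sums. Hence $|A+A|\ge(2^j+d-j)|A^\circ|$, and (4) applies. ∎

The next lemma reduces everything to one cell. Its second half is the linear Plünnecke inequality (Lecouvey, 2014), with the proof of Petridis (2012).

**Lemma 3.** *After restriction to a suitable cell, there is a nonzero subspace $X\subset V$ with $\dim XV^n\le\rho^n\dim X$ for all $n$.*

*Proof.* Choose finitely many cells $\Omega_1,\Omega_2,\dots$ on whose union the BFs stay independent. Let $Y_i$ be the restriction to $\Omega_i$ of those functions in $V$ that vanish on the earlier cells. Filtering $V$ and $V^2$ by this vanishing gives
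$$\sum_i\dim Y_i=M,\qquad\sum_i\dim(Y_i\,V|_{\Omega_i})\le r.$$
So on some cell, the minimum $\lambda$ of $\dim XV/\dim X$ over nonzero $X\subset V$ is at most $\rho$. Fix a minimizer $X$.

We show that $\dim XVU\le\lambda\dim XU$ by induction on $\dim U$. Let $U'=U+\mathbb Rf$ with $f\ne0$, and let $Y=\{x\in X:xf\in XU\}$. Then $\dim XU'=\dim XU+\dim X-\dim Y$. Also $YVf\subset XVU\cap XVf$, so
$$\dim XVU'\le\dim XVU+\dim XV-\dim YV\le\lambda\dim XU'.$$
Taking $U=V^{n-1}$ and iterating finishes the proof. ∎

### 3.3 A Zero Estimate

We use the effective Nullstellensatz (Kollár, 1988; Jelonek, 2005). If an ideal $J$ in $d$ variables over an algebraically closed field is generated in degree at most $\nu$, with $\nu\ge3$, and $f$ vanishes on its zero set, then $f^{\nu^d}\in J$. Write $\partial_\eta=\sum_i\eta_i\partial_{t_i}$.

**Lemma 4.** *Let $W\subset\overline{\mathbb K}[t_1,\dots,t_d]$ be nonzero, finite-dimensional and closed under differentiation. Let $0\le j<d$ and $R\ge3$ be integers with $h_{W^{j+1}}(k)\le R(k+1)^j$ for all $k$. Put $C=d(d!R)^d$. Then there is a subspace $T\subset\overline{\mathbb K}^d$ of dimension at least $d-j$ such that $\partial_\eta^CW=0$ for all $\eta\in T$.*

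*Proof.* Put $\nu=d!R$ and $\mu=\nu^d$. Since $1\in W$, the spaces $W^i$ increase with $i$. They are closed under differentiation, so $P(\partial)$ annihilates $W^i$ as soon as $P(\partial)v(0)=0$ for all $v\in W^i$. Let $J_i$ be the ideal generated by all such $P$ of degree at most $\nu$, and let $Z_i$ be its zero set. Then
$$\{0\}=Z_0\subset Z_1\subset\dots\subset Z_{j+1}.$$
Since $\binom{\nu+j+1}{j+1}>R(\nu+1)^j$, the ideal $J_{j+1}$ contains a nonzero polynomial in any chosen $j+1$ variables. Hence $\dim Z_{j+1}\le j$, and $\dim Z_i=\dim Z_{i+1}$ for some $i\le j$. Let $Z$ be an irreducible component of $Z_i$ of this dimension. It is also a component of $Z_{i+1}$.

Take one of the defining generators $P$ of $J_{i+1}$ and an element $p\in W$. Put $Q(z)=(P(z+\partial)p)(0)$, a polynomial of degree at most $\nu$. By Leibniz's rule,
$$Q(\partial)v(0)=P(\partial)(pv)(0)=0\qquad(v\in W^i),$$
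so $Q\in J_i$. Applying this to all derivatives of $p$ gives
$$P(z+\partial)W=0\qquad(P\in J_{i+1},\ z\in Z).$$

Choose a polynomial $b$ that vanishes on the other components of $Z_{i+1}$ but not identically on $Z$. Let $Z'=Z\setminus\{b=0\}$. If $f$ lies in the ideal $I(Z)$ of $Z$, then $(fb)^\mu\in J_{i+1}$. For $z\in Z'$, the operator $b(z+\partial)$ is invertible on $W$, being a nonzero constant plus a nilpotent operator. Therefore
$$f(z+\partial)^\mu W=0\qquad(f\in I(Z),\ z\in Z').\tag{5}$$

Let $T$ be the span of the gradients $\nabla f(z)$ of these pairs, and let $H=T^\perp$. Since $Z'$ is dense in $Z$, derivatives along $H$ preserve $I(Z)$. Taylor's formula gives $Z+H\subset Z$, so $\dim H\le j$ and $\dim T\ge d-j$.

Choose polynomials $g_l(y)=f_l(z_l+y)$ from (5) whose gradients at $0$ form a basis of $T$. Let $\ell_l$ be their linear parts. Each $g_l$ vanishes on $H$, so $g=a\ell$ for a polynomial matrix $a$ with $a(0)=I$. By Cramer's rule, $\det(a)\,(\eta\cdot y)$ lies in the ideal of the $g_l$ for every $\eta\in T$. Its $d\mu$-th power thus lies in the ideal of the $g_l^\mu$. Substitute $y=\partial$ and use (5). Since $\det a(\partial)$ is invertible on $W$, we obtain $\partial_\eta^{d\mu}W=0$. ∎

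### 3.4 Main Results

The first theorem bounds the storage of every basis of a given order.

**Theorem 1.** *A basis of order $k$ in $D$ dimensions satisfies*
$$\rho\ \ge\ \Big(2^{-D}+\frac D{k+1}\Big)^{-1}.$$

*Proof.* Take the cell and the subspace $X$ from Lemma 3. Use the original coordinates and rationally independent weights in $[1,1+1/(k+1))$. Let $B\subset A$ be the staircases of $X\subset V$. Lemma 1 gives $|A+B|\le\dim XV\le\rho|B|$.

For $a\le k$, the space $\hat V$ contains a series equal to $t_i^a$ plus terms of degree above $k$. Its initial form is $t_i^a$, because $a\omega_i<k+1$. Thus every width of $A$ is at least $k+1$. Apply (1) with all $D$ axes. ∎

The bases studied by Viset et al. (2024) nearly attain this bound.

**Corollary 1.** *Tensor product polynomials and the HGP basis on a box both have $r=\prod_i(2m_i-1)$. For fixed $D$, the infimum of $\rho$ over all bases of order $k$ is $2^D-\Theta_D(1/k)$.*

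*Proof.* This is shown in Appendix A. ∎

On a connected domain, completeness can replace the assumption on the order.

**Corollary 2.** *Let $\Omega$ be connected, and let $\phi_1,\phi_2,\dots\in L^2(\Omega)$ be linearly independent analytic functions with dense span. Let $\rho_M$ refer to the first $M$ of them. Let $d\le\infty$ be the transcendence degree of the field generated by all the $\phi_i/\phi_1$. Then $d\ge D$ and*
$$\liminf_{M\to\infty}\rho_M\ \ge\ 2^D+d-D.$$
*For every $d\ge D$, some complete basis on a box attains equality. If $\limsup\rho_M<2^D+1$, then all the $\phi_i/\phi_1$ are rational functions on a single algebraic variety of dimension $D$.*

*Proof.* This is shown in Appendix B. ∎

The second theorem assumes neither completeness nor any order. It describes what a basis gives up when its storage falls below a power of two.

**Theorem 2.** *For every integer $q\ge0$ there is a constant $c_q$ with the following property. Suppose that $\rho\le2^{q+1}-\varepsilon$ with $0<\varepsilon\le1$. Then on some cell where $V\ne0$, there are $C\le(2/\varepsilon)^{c_q}$ BFs $\phi_{n_1},\dots,\phi_{n_C}$ and a subfield $E\subset F$ of transcendence degree at most $q$ such that*
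$$\phi_i=\sum_{l=1}^Ca_{il}\,\phi_{n_l},\qquad a_{il}\in E,\qquad i=1,\dots,M.\tag{6}$$

In other words, all the coefficients $a_{il}$ are algebraic functions of the same $q$ features $g_1(x),\dots,g_q(x)$.

*Proof.* Take the cell and the subspace $X$ from Lemma 3. If $d\le q$, take $E=F$ and $C=1$. Otherwise pass to the algebraic model on $G\subset\mathbb R^d$, and put $K=2^{q+1}$. A *chart* will mean analytic coordinates on a connected open subset of $G$.

Call $V$ *$(j,C)$-thin* if, for some chart and some $\omega\in[1,C+1]^d$, we have $\partial_\eta^C\operatorname{in}_\omega V=0$ for $d-j$ linearly independent vectors $\eta\in\overline{\mathbb K}^d$.

**Step 1: $V$ is thin.** Take the coordinates $x$ and rationally independent weights in $[1,2]$. Let $B\subset A$ be the staircases of $X\subset V$, so that $|A+B|\le\rho|B|$. Since $\hat x_i-x_i\hat1=t_i$, the set $A$ contains all unit vectors. By (2), $d\le2K$.

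Put $C_q=\lceil(q+1)K^2/\varepsilon\rceil$. If $q+1$ widths of $A$ exceeded $C_q$, then (1) would give
$$\frac1\rho<\frac1K+\frac\varepsilon{K^2}<\frac1{K-\varepsilon},$$
contrary to the hypothesis. Hence $V$ is $(q,C_q)$-thin.

**Step 2: thinness passes to all charts and weights.** Suppose that $V$ is $(j,C)$-thin with $0\le j\le q$. Work in a chart and with weights that witness this, and let $\eta$ be one of the $d-j$ directions. The operator $\partial_\eta$ acts on $\operatorname{in}X\subset\operatorname{in}V$ with $\partial_\eta^C=0$. Its kernel $W_0$ on $\operatorname{in}X$ therefore has dimension at least $\dim X/C$.

Let $p\in\operatorname{in}(V^{j+1})$ have degree $\ell$ along $\eta$. The spaces $W_0\,\partial_\eta^ip$ for $0\le i\le\ell$ have distinct degrees along $\eta$, so their sum is direct. They lie in $\operatorname{in}(XV^{j+1})$, whose dimension is at most $K^d\dim X$. Hence $\ell<K^dC$.

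In linear coordinates that include the $d-j$ directions, counting monomials gives
$$h_{\operatorname{in}(V^{j+1})}(k)\le(K^dC)^{d-j}(k+1)^j.$$
By Lemma 1(3),
$$h_{V^{j+1}}(k)\le R(k+1)^j,\qquad R=(2K^dC)^d.$$
This inequality does not depend on the chart. By Lemma 1, the space $W=\operatorname{in}V$ satisfies the hypothesis of Lemma 4 for *every* chart and weight. It is therefore annihilated by $\partial_\eta^{C'}$ for all $\eta$ in a subspace of dimension $d-j$, where
$$C'=d\big(d!\,(2K^dC)^d\big)^d.$$

Define $C_{j-1}=C_j'$ for $j=q,\dots,0$. Let $j\ge0$ now be the least index for which $V$ is $(j,C_j)$-thin, and put $C=C_{j-1}$. Since $d\le2K$, we have $C\le(2/\varepsilon)^{c_q}$ for a suitable $c_q$. By minimality, $V$ is not $(j-1,C)$-thin. Consequently, for every chart and every $\omega\in[1,C+1]^d$,
$$T_\omega=\{\eta:\partial_\eta^C\operatorname{in}_\omega V=0\}\quad\text{is a subspace of dimension exactly }d-j.\tag{7}$$

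Take the coordinates $x$ and $\omega=(1,\dots,1)$. Then $\operatorname{in}V$ has a basis with coefficients in $F$. So $T_\omega$ is invariant under all automorphisms of $\overline{\mathbb K}$ over $F$, whose fixed field is $F$. Its reduced row echelon basis $\xi_1,\dots,\xi_{d-j}$ therefore lies in $F^d$. We regard the $\xi_i$ as vector fields and shrink $G$ so that they are analytic.

**Step 3: a differential equation along each thin direction.** Let $\xi=\sum_ia_i\xi_i$ have analytic coefficients near a point where $\xi\ne0$. We claim that, at every nearby point,
$$u,\ \xi u,\ \dots,\ \xi^Cu\quad\text{are linearly dependent}.\tag{8}$$

Choose a chart in which $\xi$ is the first coordinate field. For $1\le s\le C+1$, let $W_s$ be the initial space of $V$ for the weights $(1,s,\dots,s)$, and let $T_s$ be the subspace (7). With equal weights, a change of chart acts on initial forms through its Jacobian. Hence the first unit vector $e_1$ lies in $T_1$.

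Call $\eta$ *pure* if it is a multiple of $e_1$ or has first coordinate zero. Each $T_s$ is spanned by pure vectors. For $s=1$ this holds because $e_1\in T_1$. For $s>1$, both $W_s$ and $T_s$ are invariant under the scaling $\operatorname{diag}(2,2^s,\dots,2^s)$, so $T_s$ splits along its two eigenspaces.

We show that $T_s$ is locally constant in $s$. Truncation at some degree $k_0$ is injective on $\hat V$, so all the initial forms in question have degree at most $(C+1)k_0$. Among these finitely many monomials, strict inequalities between $s$-weights persist for $s'$ near $s$.

Give each monomial a bidegree, consisting of its degree in $t_1$ and its total degree in the other variables. For every nonzero $g\in\hat V$, the form $\operatorname{in}_{s'}g$ is then a sum of bihomogeneous components of $\operatorname{in}_sg$. If $\eta\in T_s$ is pure, $\partial_\eta^C$ shifts all bidegrees by the same amount, so it annihilates each component. Thus $T_s\subset T_{s'}$, and (7) gives equality.

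It follows that $e_1\in T_{C+1}$. At $s=C+1$, the only monomials of weight at most $C$ are $1,t_1,\dots,t_1^C$. If the vectors in (8) were independent over $\mathbb K$, some series in $\hat V$ would have coefficients $0,\dots,0,1$ on these monomials. Then $t_1^C\in W_{C+1}$, contradicting $e_1\in T_{C+1}$. So all their minors of size $C+1$ vanish identically, which proves (8).

**Step 4: combining the directions.** Let $\mathcal L\subset F^m$ be the $F$-span of $u$ and all its iterated derivatives $\xi_{i_1}\cdots\xi_{i_n}u$. We claim that $\dim\mathcal L\le C$.

Otherwise, $C+1$ of these vectors are independent at some point $p$. Each is a derivative of $u$ along a composition of flows of the $\xi_i$ starting at $p$. Hence $u$ takes $C+1$ independent values at points reachable from $p$ by such flows. Flows are reversible, so these points lie on a single trajectory
$$\dot\zeta(\tau)=\sum_ia_i(\tau)\,\xi_i(\zeta(\tau)),\qquad0\le\tau\le1,$$
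with piecewise constant $a_i$.

Replace the $a_i$ by polynomials that are close in $L^1$. By Grönwall's inequality, the new trajectory is uniformly close to the old one. It is analytic, and $u\circ\zeta$ still spans at least $C+1$ dimensions. Some $C+1$ components of $u\circ\zeta$ therefore have a nonzero Wronskian at an interior time $\tau_0$. In particular, $\dot\zeta(\tau_0)\ne0$.

Choose an analytic function $\theta$ near $\zeta(\tau_0)$ with $\theta(\zeta(\tau))=\tau$ for $\tau$ near $\tau_0$. Then $\zeta$ is locally an integral curve of $\xi=\sum_ia_i(\theta)\xi_i$. This contradicts (8) and proves the claim.

**Step 5: the subfield.** Let
$$E=\{f\in F:\xi_if=0\text{ for all }i\}.$$
The gradients of elements of $E$ lie in a space of dimension $j$. By the Jacobian criterion, $E$ has transcendence degree at most $j\le q$.

Let $b_l$ be the reduced row echelon basis of $\mathcal L$, with pivot positions $n_l$. The vector $\xi_ib_l$ lies in $\mathcal L$ and vanishes at every pivot, so it is zero. Thus $b_l\in E^m$. Finally, $u=\sum_lu_{n_l}b_l$, with at most $C$ terms. Multiplying by the BF that we divided out gives (6). ∎

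### 3.5 Outlook and Practical Use

Whatever number $M$ of BFs a given accuracy requires, a high-order basis must store about $2^DM$ numbers. The same lower bound applies to the length of an exact message between agents. The available improvement over Viset et al. (2024) is from $3^D$ to $2^D$ for sinusoids, and Appendix A achieves it.

Theorem 2 explains when further savings are possible. On a connected domain, storage $\rho M$ forces a varying-coefficient model with at most $\log_2\rho$ features, whatever the input dimension. Corollary 2 also gives a test for proposed bases: a complete analytic basis with infinitely many algebraically independent ratios has no exact summary of size $\mathcal O(M)$.

## 4 Examples

We give exact counts for the HGP and then examine the sharpness of Theorem 2.

**HGP storage.** With $m$ BFs per axis, the HGP basis has order $m-1$. The table uses basis sizes from the experiments of Viset et al. (2024). Its last column is the bound of Theorem 1, valid for every basis of the same size and order.

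| Basis | $M$ | $(3m)^D$ | $r=(2m-1)^D$ | Lower bound |
|---|---:|---:|---:|---:|
| $45\times45$ | 2,025 | 18,225 | 7,921 | 6,878 |
| $80\times80$ | 6,400 | 57,600 | 25,281 | 23,273 |
| $40\times40\times40$ | 64,000 | 1,728,000 | 493,039 | 320,000 |

**The threshold is sharp.** Take the polynomials of degree below $m$ in each of $q+1$ variables. Then $\rho=(2-1/m)^{q+1}\le2^{q+1}-1/m$. If $E$ has transcendence degree at most $q$, some $x_i$ is transcendental over $E$. So $1,x_i,\dots,x_i^{m-1}$ are independent over $E$, and (6) needs $C\ge m$. Hence $C$ must grow at least like $1/\varepsilon$, and no bound is possible at $\varepsilon=0$.

**Several terms are needed.** Take all products of $1,x_2,\dots,x_D$ with $1,x_1,\dots,x_1^{m-1}$. This basis depends on all $D$ variables, yet $\rho\to D+1$ as $m\to\infty$. It has the form (6) with the single feature $x_1$ and $C=D$. For $D\ge2$, it shows that (6) cannot be reduced to one term, and that dependence on all variables does not by itself force the factor $2^D$.

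## 5 Related Work

The upper bounds that we address are due to Viset et al. (2024), who extend the Toeplitz structure used by Greengard et al. (2023). Lu et al. (2019) study approximate compression of products of Laplace eigenfunctions.

The closest lower bound is the function field version of Freiman's lemma by Bachoc et al. (2018, Theorem 4.2), namely $r\ge(d+1)M-d(d+1)/2$. For a complete basis it gives the constant $d+1$, which Corollary 2 raises to the optimal $2^D+d-D$. Couvreur & Zémor (2024) determine the structure of $V$ when $r\le3M-4$, and Tanısalı & Wessel (2026) study $V^2$ in the same range. Those results are more precise within their range, which forces $d=1$. Theorem 2 applies to every value of $\rho$.

For monomial or exponential bases, $r$ is the size of a sumset. In that case, Theorem 2 corresponds to the dimension statement in Freiman's $2^n$ theorem (Bilu, 1999; Green & Tao, 2006), and van Hintum & Keevash (2023) obtain the sharp dependence on $\varepsilon$. A general space of analytic functions has no underlying set of frequencies to which those proofs apply.

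Several of our tools adapt earlier ideas. Passing from functions to exponents underlies Newton–Okounkov bodies (Kaveh & Khovanskii, 2012) and is used by Bachoc et al. (2018). Lemma 1 draws on the least spaces of de Boor & Ron (1990) and on differentiation at a generic point as in Ein et al. (1995). Hwang & Keum (2003) used the latter to obtain fibrations from small Seshadri constants, an asymptotic relative of Theorem 2. Lemma 2 follows the down-set counting of Green & Tao (2006), and triangulations were applied to sumsets by Matolcsi & Ruzsa (2010). Lemma 4 is modeled on the zero estimate of Philippon (1986). The variation of weights in Step 3 is a Gröbner walk (Collart et al., 1997), and Step 4 uses the reachability idea of the Chow–Rashevskii theorem.

## 6 Conclusion

The factor $2^D$ is the optimal exact storage per BF, both for complete analytic bases and for piecewise analytic bases of growing order. Falling below a power of two forces a corresponding loss of dimension.

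These results concern exact storage and do not give lower bounds on running time or on approximate summaries. Theorem 2 is a necessary condition and does not classify the compressible spaces within $q$ variables. Our exponent $c_q$ is large, and we leave open whether $C=\mathcal O_q(1/\varepsilon)$ suffices.

## References

- C. Bachoc, A. Couvreur, G. Zémor. Towards a function field version of Freiman's theorem. *Algebraic Combinatorics*, 2018. arXiv:1709.00087.
- Y. Bilu. Structure of sets with small sumset. *Astérisque* 258, 1999.
- C. de Boor, A. Ron. On multivariate polynomial interpolation. *Constructive Approximation* 6, 1990.
- S. Collart, M. Kalkbrener, D. Mall. Converting bases with the Gröbner walk. *Journal of Symbolic Computation* 24, 1997.
- A. Couvreur, G. Zémor. Freiman's $3k-4$ theorem for function fields. arXiv:2408.00183, 2024.
- L. Ein, O. Küchle, R. Lazarsfeld. Local positivity of ample line bundles. *Journal of Differential Geometry* 42, 1995.
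- B. Green, T. Tao. Compressions, convex geometry and the Freiman–Bilu theorem. *Quarterly Journal of Mathematics* 57, 2006.
- P. Greengard, M. Rachh, A. Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv preprint, 2023.
- P. van Hintum, P. Keevash. Locality in sumsets. arXiv:2304.01189, 2023.
- J.-M. Hwang, J. Keum. Seshadri-exceptional foliations. *Mathematische Annalen* 325, 2003.
- Z. Jelonek. On the effective Nullstellensatz. *Inventiones Mathematicae* 162, 2005.
- K. Kaveh, A. Khovanskii. Newton–Okounkov bodies, semigroups of integral points, graded algebras and intersection theory. *Annals of Mathematics* 176, 2012.
- J. Kollár. Sharp effective Nullstellensatz. *Journal of the AMS* 1, 1988.
- C. Lecouvey. Plünnecke and Kneser type theorems for dimension estimates. *Combinatorica* 34, 2014.
- J. Lu, C. Sogge, S. Steinerberger. Approximating pointwise products of Laplacian eigenfunctions. *Journal of Functional Analysis*, 2019. arXiv:1811.10447.
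- M. Matolcsi, I. Ruzsa. Sumsets and the convex hull. In *Additive Number Theory*, Springer, 2010.
- G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica* 32, 2012.
- P. Philippon. Lemmes de zéros dans les groupes algébriques commutatifs. *Bulletin de la SMF* 114, 1986.
- A. Solin, S. Särkkä. Hilbert space methods for reduced-rank Gaussian process regression. *Statistics and Computing* 30, 2020.
- N. Tanısalı, M. Wessel. High dimensional Riemann–Roch spaces in linear spaces with small squares. arXiv:2609.06822, 2026.
- F. Viset, A. Kullberg, F. Wesel, A. Solin. Exploiting Hankel–Toeplitz structures for fast computation of kernel precision matrices. *Transactions on Machine Learning Research*, 2024. arXiv:2408.02346.

## Appendix

### A Proof of Corollary 1 (Polynomial and Hilbert Space Basis Functions)

Let $V$ consist of the polynomials of degree below $m_i$ in each $x_i$. Then $V^2$ consists of those of degree at most $2m_i-2$, so $r=\prod_i(2m_i-1)$. The order is $\min_im_i-1$.

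After rescaling the box to $(0,\pi)^D$, the HGP basis consists of products of the functions $\sin(a\theta_i)$ with $1\le a\le m_i$. Each such function is $\sin\theta_i$ times a polynomial of degree $a-1$ in $\cos\theta_i$. The HGP space is thus the polynomial space after a change of coordinates and multiplication by a nonvanishing function. It has the same $r$ and the same order.

An explicit summary uses $g_n(\theta)=\cos n\theta-\cos((n\bmod2)\theta)$. We have $g_0=g_1=0$ and
$$2\sin a\theta\,\sin b\theta=g_{|a-b|}(\theta)-g_{a+b}(\theta).$$
It therefore suffices to accumulate $\prod_ig_{n_i}(\theta_i)$ for $2\le n_i\le2m_i$. Up to normalization, each matrix entry is still a signed sum of at most $2^D$ stored numbers.

Taking $m_i=k+1$ and using Theorem 1, the infimum of $\rho$ at order $k$ lies between $2^D-D4^D/(k+1)$ and $(2-1/(k+1))^D$. ∎

### B Proof of Corollary 2 (Complete Analytic Bases)

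Write $V_M$, $r_M$ and $d_M$ for the span, the product dimension and the transcendence degree of the first $M$ BFs.

**The order tends to infinity.** Fix $k$. Suppose that the vectors $(\partial^\alpha\phi_i)_{|\alpha|\le k}$, $i\ge1$, fail to span over the meromorphic functions. Clearing denominators gives a nonzero differential operator $P$ with analytic coefficients that annihilates every $\phi_i$. For each test function $\chi$, the function $P^*\chi$ is orthogonal to all BFs, so it vanishes. This forces $P=0$, a contradiction. Hence for large $M$, the space $V_M$ realizes all $k$-jets on a dense open set.

**The lower bound.** Let $A$ be the staircase of $V_M$ in its algebraic model, for rationally independent weights in $[1,2]$. It contains all unit vectors, and $|A|=M$ and $|A+A|\le r_M$. If $d=\infty$, then (2) gives $\rho_M\ge1+d_M/2\to\infty$.

Otherwise $d_M=d$ for large $M$. Fix $k$, and for large $M$ build the model at $u(p)$, where $p$ is a point at which all $k$-jets are realized. The $k$-jet of a function at $p$ is determined linearly by its $k$-jet in the model. Hence $h_{V_M}(k)\ge\binom{k+D}D$ in the model. By Lemma 1(3), $A$ has at least this many points of degree at most $2k$. As $k$ is arbitrary, $d\ge D$.

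If $w$ is the $D$-th largest width of $A$, then
$$\binom{k+D}D\le w^{d-D+1}(2k+1)^{D-1}.$$
Letting $k$ tend to infinity slowly with $M$ gives $w\to\infty$. Inequality (3), applied to the $D$ widest axes, now gives $\liminf\rho_M\ge2^D+d-D$.

**Equality.** Order the HGP functions by their largest frequency index. For $m^D\le M\le(m+1)^D$, Corollary 1 gives $r_M\le(2m+1)^D$. Hence $\rho_M\to2^D$. The ratio field is $\mathbb R(\cos\theta_1,\dots,\cos\theta_D)$.

Exponentials $e^{a\theta_1}$ with rationally independent real $a$ are algebraically independent. For finite $d$, we can therefore choose $d-D$ of them that are algebraically independent over this field. Insert their products with $\phi_1$ into the sequence. The transcendence degree becomes $d$, and each inserted function contributes at most $M$ products. Thus $\limsup\rho_M\le2^D+d-D$. For $d=\infty$, insert infinitely many.

**Finite generation.** Suppose that $\limsup\rho_M<2^D+1$. The lower bound gives $d=D$ and $r_{M+1}-r_M<M$ for all large $M$. The $M$-dimensional space $\phi_{M+1}V_M$ therefore meets $V_M^2$ nontrivially. So $\phi_{M+1}/\phi_1$ lies in the ratio field of $V_M$. The ratio fields stabilize, and their union is the function field of a variety of dimension $D$. ∎
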